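\documentclass[3p,numbers,nopreprintline]{elsarticle}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A short proof for cardinality-constrained assortment optimization under the nested logit model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit assortment optimization under the two-level nested logit model with $m$ nests, $n$ products per nest, and a limit $C_i$ on the number of products offered in nest $i$.
Xie showed that an optimal assortment can be found among $O(mn^2)$ candidates in $O(mn^2\log mn)$ time.
We give a self-contained proof that consists of one inequality and one sorting routine, applied twice.
It yields $O(nK)$ candidates and $O(nK\log mn)$ time, where $K=\sum_i C_i\le mn$.
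\end{abstract}

\end{frontmatter}

\section{Introduction}

In assortment optimization a seller with fixed prices decides which products to display. Each customer buys at most one of them according to a choice model, and the seller wants the largest expected revenue. Display space is often scarce, which leads to limits on the number of products offered.

Under the multinomial logit model without such limits, it is optimal to offer all products above some revenue threshold \cite{talluri2004}. When at most $C$ of $n$ products may be offered, Rusmevichientong, Shen and Shmoys \cite{rusmevichientong2010} obtained $O(nC)$ candidate assortments by following the $C$ highest of $n$ lines.

The nested logit model groups similar products into nests. Its unconstrained problem was solved by linear programming in \cite{davis2014} and greedily in \cite{li2014}, and candidate sets for any number of levels were built level by level in \cite{li2015}. For a separate limit on each nest, Gallego and Topaloglu \cite{gallego2014} reduced every nest to $O(n^2)$ candidate sets and combined the nests by a linear program. Xie \cite{xie2016} replaced this program by a combinatorial algorithm that examines $O(mn^2)$ assortments in $O(mn^2\log mn)$ time. Wang and Shen \cite{wang2021} later treated a more general multilevel model, and report a bound that reads $O(mn^2)$ for two levels.

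This note gives a simpler proof of Xie's theorem. The proof in \cite{xie2016} quotes the reduction of \cite{gallego2014}, studies the tight constraints of the linear program, and characterizes the optimal revenue as the root of a piecewise-linear function. It then uses three routines: a scan of all crossings with a tie-breaking rule for concurrent lines, a stack construction of upper envelopes, and a merge of breakpoints. We keep the two stages of \cite{xie2016}, first within nests and then across them, but carry out both by a single rule:
\begin{quote}
\emph{Swap the two neighbouring lines that cross first, and delete a line once it has been overtaken $C$ times.}
\end{quote}
With $C=C_i$ the rule produces the candidates of nest $i$, and with $C=1$ it combines the nests. Its correctness is checked at one fixed abscissa, so ties may be broken arbitrarily and no envelope has to be described. The linear program and the root characterization are not needed. The deletions also bound the number of swaps, which replaces $mn^2$ by $n\sum_i C_i$ in both of Xie's bounds.

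The ingredients have precedents. Lemma~\ref{LEM-NEST} is the reduction of \cite{gallego2014}, reproved here by their concavity argument. Swapping neighbours in order of crossing is the plane sweep of \cite{bentley1979}, also known as a kinetic sorted list \cite{basch1999}. Discarding an object once $C$ others dominate it is familiar from top-$k$ query processing \cite{mouratidis2006}. The $O(nC)$ size of the top $C$ levels of a line arrangement is classical \cite{alon1986}, and more elaborate algorithms construct these levels faster \cite{everett1993}. Our contribution is to show that this one routine, with the short analysis in Lemma~\ref{LEM-SWEEP}, does all of the algorithmic work.

Section~\ref{SECT-REVIEW} states the problem, Section~\ref{SECT-OPT} reduces it to choosing highest lines, and Section~\ref{SECT-ALG} gives the algorithm and the main result, Theorem~\ref{THM-MAIN}.

\section{Review of the problem}\label{SECT-REVIEW}

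\subsection{Problem description}

Product $j\in\{1,\ldots,n\}$ of nest $i\in\{1,\ldots,m\}$ has weight $v_{ij}\ge0$ and revenue $r_{ij}\ge0$. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$, and the no-purchase option has weight $v_0>0$. For a set $S$ of products of nest $i$, let
\[
V_i(S)=\sum_{j\in S}v_{ij},\qquad R_i(S)=\frac{\sum_{j\in S}v_{ij}r_{ij}}{V_i(S)},
\]
with $R_i(S)=0$ if $V_i(S)=0$. The set $S$ is \emph{feasible} if $|S|\le C_i$. The problem is to choose an assortment $(S_1,\ldots,S_m)$ of feasible sets that maximizes
\begin{equation}\label{EQN-REV}
\Pi(S_1,\ldots,S_m)=\frac{\sum_{i=1}^m V_i(S_i)^{\gamma_i}R_i(S_i)}{v_0+\sum_{i=1}^m V_i(S_i)^{\gamma_i}}.
\end{equation}
Nests with $C_i=0$ can be removed, so we take the $C_i$ to be integers with $1\le C_i\le n$. Put $K=\sum_iC_i\le mn$.

As in the bounds of \cite{xie2016}, an arithmetic operation, a comparison or a power $x^{\gamma_i}$ costs one unit of time. Logarithms in time bounds are understood to be at least $1$.

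\subsection{The formulation by lines}

To a set $S$ of products of nest $i$ we attach two lines,
\[
f_i(S,u)=V_i(S)\bigl(R_i(S)-u\bigr)=\sum_{j\in S}v_{ij}(r_{ij}-u),
\qquad
g_i(S,z)=V_i(S)^{\gamma_i}\bigl(R_i(S)-z\bigr).
\]
The first is additive over products. The second measures revenue: clearing the denominator in \eqref{EQN-REV}, as is usual in fractional programming \cite{dinkelbach1967}, gives
\begin{equation}\label{EQN-CLEAR}
\Pi(S_1,\ldots,S_m)\ge z\quad\Longleftrightarrow\quad\sum_{i=1}^m g_i(S_i,z)\ge v_0z.
\end{equation}

\section{The optimality conditions}\label{SECT-OPT}

\subsection{The condition for one nest}

\begin{lemma}[Gallego and Topaloglu]\label{LEM-NEST}
Let $S$ be a feasible set of nest $i$ and let $z\in\mathbf R$. There is $u\in\mathbf R$ such that every maximizer $T$ of $f_i(\cdot,u)$ over the feasible sets satisfies $g_i(T,z)\ge g_i(S,z)$.
\end{lemma}

\begin{proof}
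We omit the index $i$. If $g(S,z)\le0$, take $u=z$. Then $f(T,z)\ge f(\emptyset,z)=0$, and $g(T,z)$ has the same sign as $f(T,z)$.

Otherwise $V(S)$ and $d=R(S)-z$ are positive. Take $u=z+(1-\gamma)d$. Then $f(T,u)\ge f(S,u)=\gamma dV(S)>0$, so $V(T)>0$. With $x=V(S)/V(T)$,
\[
R(T)-z=\frac{f(T,u)}{V(T)}+(1-\gamma)d\ \ge\ d\,(\gamma x+1-\gamma)\ \ge\ d\,x^{\gamma},
\]
because the concave function $x^\gamma$ lies below its tangent at $1$. Now multiply by $V(T)^\gamma$.
\end{proof}

\subsection{The condition for the whole problem}

\begin{proposition}[Sufficient candidates]\label{PROP-CAND}
Let $\mathcal T_i$ be a family of feasible sets of nest $i$, and let $\mathcal T\subseteq\mathcal T_1\times\cdots\times\mathcal T_m$. Suppose that
\begin{enumerate}
\item[(a)] for all $i$ and $u$, the family $\mathcal T_i$ contains a maximizer of $f_i(\cdot,u)$ over the feasible sets;
\item[(b)] for all $z$, the family $\mathcal T$ contains a maximizer of $\sum_i g_i(S_i,z)$ over $\mathcal T_1\times\cdots\times\mathcal T_m$.
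\end{enumerate}
Then $\mathcal T$ contains an optimal assortment.
\end{proposition}

\begin{proof}
Let $(S_1^*,\ldots,S_m^*)$ be optimal, with revenue $Z^*$. By (a) and Lemma~\ref{LEM-NEST}, there are $T_i\in\mathcal T_i$ with $g_i(T_i,Z^*)\ge g_i(S_i^*,Z^*)$. By (b), some $(S_1,\ldots,S_m)\in\mathcal T$ satisfies
\[
\sum_i g_i(S_i,Z^*)\ \ge\ \sum_i g_i(T_i,Z^*)\ \ge\ \sum_i g_i(S_i^*,Z^*)=v_0Z^*.
\]
By \eqref{EQN-CLEAR}, its revenue is at least $Z^*$.
\end{proof}

\section{The algorithm and analysis}\label{SECT-ALG}

Conditions (a) and (b) are two instances of one task, which we solve first.

\subsection{Following the highest lines}

We are given an integer $C\ge1$ and one or more lists of lines, with at least $C$ lines in each list and $N$ lines in total. Coincident lines are allowed and count as different. A \emph{selection} consists of $C$ lines from each list. It is \emph{best at $t$} if the sum of its lines at $t$ is largest among all selections. The task is to produce a short sequence of selections that contains a best one for every $t$.

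Let $\ell(t)=a-bt$ and $\ell'(t)=a'-b't$. We call the pair $(\ell,\ell')$ \emph{pending} if $\ell$ stands immediately before $\ell'$ in a list and $b>b'$. Its \emph{crossing} is $\tau=(a-a')/(b-b')$, so that
\begin{equation}\label{EQN-CROSS}
\ell'(t)>\ell(t)\quad\Longleftrightarrow\quad\tau<t.
\end{equation}

\begin{algorithm}[ht]
\caption{The sweep with parameter $C$}\label{ALG-SWEEP}
\begin{algorithmic}[1]
\State Sort each list by decreasing $b$, and lines with equal $b$ by decreasing $a$.
\State Record the selection formed by the first $C$ lines of each list.
\While{there is a pending pair}
  \State Swap any pending pair $(\ell,\ell')$ with least crossing. We say that $\ell'$ \emph{overtakes} $\ell$.
  \State If $\ell$ has now been overtaken $C$ times, delete it.
  \State Record the selection formed by the first $C$ lines of each list.
\EndWhile
\end{algorithmic}
\end{algorithm}

A selection is recorded by storing its difference from the previous one and the two coefficients of the sum of its lines. Any one selection can be written out afterwards by replaying the differences.

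\begin{lemma}\label{LEM-SWEEP}
The sweep records at most $NC+1$ selections and takes $O(NC\log N)$ time. For every $t\in\mathbf R$, one of the recorded selections is best at $t$.
\end{lemma}

\begin{proof}
Each line is overtaken at most $C$ times, so there are at most $NC$ iterations. No two lines are swapped twice, since a swap always puts the one with smaller $b$ in front.

Fix $t$, and stop at the first record at which no pending pair has crossing less than $t$. The last record has this property, so there is a first. By \eqref{EQN-CROSS}, \emph{every overtaking so far was by a line that is strictly higher at $t$.}

A deleted line is therefore strictly lower at $t$ than $C$ other lines of its list, and so belongs to no selection that is best at $t$. Hence the best selections survive intact. (Taking $t$ beyond all crossings shows that no list ever has fewer than $C$ lines, so the records are well defined.)

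Next let $\ell$ stand immediately before $\ell'$ when we stop. There are three cases:
\begin{itemize}
\item if $b>b'$, the pair is pending, so its crossing is at least $t$;
\item if $b=b'$, the two lines are in their initial order, so $a\ge a'$;
\item if $b<b'$, then $\ell$ has overtaken $\ell'$.
\end{itemize}
In each case $\ell(t)\ge\ell'(t)$. Thus every list is sorted by height at $t$, and the first $C$ lines of the lists form a selection that is best at $t$.

For the time bound, keep the lists doubly linked, with the first $C$ lines marked and a pointer to the $C$-th, and keep the pending pairs in a heap ordered by crossing. A swap or a deletion changes $O(1)$ neighbouring pairs and exchanges at most one selected line. After the initial sort, each iteration thus costs $O(\log N)$, including its record.
\end{proof}

\subsection{Generating the candidates for one nest}

For nest $i$, form one list from the $n$ lines $v_{ij}(r_{ij}-u)$ and $C_i$ extra copies of the zero line. Ignoring the extra lines, the selections with $C=C_i$ are exactly the feasible sets $S$, and the sum of the selected lines is $f_i(S,\cdot)$. Let $\mathcal T_i$ consist of the sets recorded by the sweep. Lemma~\ref{LEM-SWEEP} with $N=n+C_i\le2n$ gives the following.

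\begin{theorem}\label{THM-NEST}
The family $\mathcal T_i$ has at most $2nC_i+1$ members and satisfies condition (a). It is computed, together with the lines $f_i(S,\cdot)$ for $S\in\mathcal T_i$, in $O(nC_i\log n)$ time.
\end{theorem}

\subsection{Enumerating the candidates for the entire system}

If $f_i(S,u)=a-bu$, then $g_i(S,z)=b^{\gamma_i}(a/b-z)$ when $b>0$, and $g_i(S,z)=0$ when $b=0$. So each line $g_i(S,\cdot)$ with $S\in\mathcal T_i$ is available in constant time, and we can sweep a second time.

\begin{algorithm}[ht]
\caption{Finding an optimal assortment}\label{ALG-MAIN}
\begin{algorithmic}[1]
\State For each nest $i$, compute $\mathcal T_i$ by the sweep with $C=C_i$.
\State Sweep the $m$ lists $(g_i(S,\cdot):S\in\mathcal T_i)$ with $C=1$. Let $\mathcal T$ consist of the recorded assortments.
\State Return a member of $\mathcal T$ with the largest $A/(v_0+B)$, where $A-Bz$ is its recorded sum.
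\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{THM-MAIN}
The family $\mathcal T$ has $O(nK)$ members, does not depend on $v_0$, and contains an optimal assortment. Algorithm~\ref{ALG-MAIN} returns an optimal assortment in $O(nK\log mn)$ time. In particular, there are $O(mn^2)$ candidates and the time is $O(mn^2\log mn)$.
\end{theorem}

\begin{proof}
The selections in Step 2 are the members of $\mathcal T_1\times\cdots\times\mathcal T_m$, so Lemma~\ref{LEM-SWEEP} gives condition (b). By Theorem~\ref{THM-NEST} and Proposition~\ref{PROP-CAND}, $\mathcal T$ contains an optimal assortment. The ratio in Step 3 is the revenue \eqref{EQN-REV}, so the output is optimal. No other step uses $v_0$.

Step 1 takes $O(nK\log n)$ time. Step 2 has $C=1$ and $N\le2nK+m\le 3nK$ lines, so it records $O(nK)$ assortments in $O(nK\log mn)$ time. Step 3 scans these records and writes out the best one by replaying each sweep once, in $O(nK)$ time.
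\end{proof}

Xie \cite{xie2016} also accounts separately for the work inside each nest, $O(n^2\log n)$, and the work of combining the nests, $O(mn^2\log m)$. The same division is available here, because an iteration affects only its own list. In Step 2, first sweep each list alone and store its iterations, at cost $O(nC_i\log n)$ for nest $i$. Then interleave the $m$ sequences with a heap that holds the next iteration of each, always taking one with least crossing. This is a valid run of the joint sweep, and the interleaving and Step 3 together cost $O(nK\log m)$.

\begin{thebibliography}{99}

\bibitem{alon1986}
N.~Alon, E.~Gy\H{o}ri, The number of small semispaces of a finite set of points in the plane, J. Combin. Theory Ser. A 41 (1986), 154--157.

\bibitem{basch1999}
J.~Basch, L.~J.~Guibas, J.~Hershberger, Data structures for mobile data, J. Algorithms 31(1) (1999), 1--28.

\bibitem{bentley1979}
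J.~L.~Bentley, T.~A.~Ottmann, Algorithms for reporting and counting geometric intersections, IEEE Trans. Comput. C-28(9) (1979), 643--647.

\bibitem{davis2014}
J.~M.~Davis, G.~Gallego, H.~Topaloglu, Assortment optimization under variants of the nested logit model, Oper. Res. 62(2) (2014), 250--273.

\bibitem{dinkelbach1967}
W.~Dinkelbach, On nonlinear fractional programming, Manage. Sci. 13(7) (1967), 492--498.

\bibitem{everett1993}
H.~Everett, J.-M.~Robert, M.~van Kreveld, An optimal algorithm for the $(\le k)$-levels, with applications to separation and transversal problems, in: Proc. 9th ACM Symposium on Computational Geometry, 1993, pp.~38--46.

\bibitem{gallego2014}
G.~Gallego, H.~Topaloglu, Constrained assortment optimization for the nested logit model, Manage. Sci. 60(10) (2014), 2583--2601.

\bibitem{li2014}
G.~Li, P.~Rusmevichientong, A greedy algorithm for the two-level nested logit model, Oper. Res. Lett. 42(5) (2014), 319--324.

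\bibitem{li2015}
G.~Li, P.~Rusmevichientong, H.~Topaloglu, The $d$-level nested logit model: assortment and price optimization problems, Oper. Res. 63(2) (2015), 325--342.

\bibitem{mouratidis2006}
K.~Mouratidis, S.~Bakiras, D.~Papadias, Continuous monitoring of top-$k$ queries over sliding windows, in: Proc. ACM SIGMOD, 2006, pp.~635--646.

\bibitem{rusmevichientong2010}
P.~Rusmevichientong, Z.-J.~M.~Shen, D.~B.~Shmoys, Dynamic assortment optimization with a multinomial logit choice model and capacity constraint, Oper. Res. 58(6) (2010), 1666--1680.

\bibitem{talluri2004}
K.~Talluri, G.~van Ryzin, Revenue management under a general discrete choice model of consumer behavior, Manage. Sci. 50(1) (2004), 15--33.

\bibitem{wang2021}
Y.~Wang, Z.-J.~M.~Shen, Constrained assortment optimization problem under the multilevel nested logit model, Prod. Oper. Manag. 30(10) (2021), 3467--3480.

\bibitem{xie2016}
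T.~Xie, A combinatorial algorithm for constrained assortment optimization under nested logit model, arXiv:1603.09014 (2016).

\end{thebibliography}

\end{document}
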